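# Online Weighted Paging with Unknown Weights and Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online weighted paging with unknown weights, a cache of $k$ slots serves requests to $n$ pages, and the weight of a page can be learned only from noisy samples of its eviction cost. Levy, Touitou and Rosenberg (NeurIPS'24) gave an $O(\log k)$-competitive algorithm with regret $\tilde O(\sqrt{nT})$ over $T$ requests. It keeps statistics for every page, including the many pages outside the cache.

We ask how much a cache must remember. Suppose that weights lie in $[1/\Delta,1]$ and that the algorithm has $b$ bits per page, plus $O(k^2\log(n\Delta))$ further bits. For fixed $b$ and large $n$, we show that the optimal competitive ratio is $\Delta^{1/(\lfloor 2^b\rfloor+1)}$, up to a factor of $O(\log k)$. Thus the exponent is $1/2$ for every budget below one bit per page, and drops to $1/3$ at exactly one bit. For unrestricted weights and a wide range of parameters, $(1\pm o(1))\,n\log\log T$ bits are necessary and sufficient for the guarantee of Levy et al. In contrast, both known-weight paging and stochastic bandits can be solved with memory logarithmic in $n$.

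## 1 Introduction

**Paging with unknown weights.** In weighted paging, each requested page must be brought into a cache of $k$ slots, and evicting page $p$ costs $w_p$. The optimal randomized competitive ratio is $\Theta(\log k)$ [5, 10]. Levy, Touitou and Rosenberg [11] introduced the variant OWP-UW, in which $w_p$ is hidden and each eviction reveals a random sample with mean $w_p$. Their motivating example is an L1 cache. A miss there costs $1/\Delta$ if the block is found in L2 and $1$ otherwise, and the probability of each outcome is unknown.

Their algorithm stores counters and confidence bounds for every page it has seen. In the L1 example, this table has a record for each block of main memory in use, and can be far larger than the cache that it manages. We ask whether such a table is necessary, and what ratio is possible with a smaller one.

**Learning with bounded memory.** OWP-UW combines two problems, and neither needs a table. Stochastic bandits admit near-optimal regret with $O(1)$ words of memory [3, 12]. If each request announces its weight, then $O(k^2)$ words suffice for $O(\log k)$-competitive paging (see Lemma 5). We show that the combination behaves differently. A bandit algorithm can forget a bad arm, whereas a cache can be forced at any moment to choose between any two pages.

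### 1.1 Our Results

Call an input *$\Delta$-bounded* if all its weights lie in $[1/\Delta,1]$. Logarithms are in base 2. Our first result is an algorithm that stores one of $q$ labels for each page. When $q=1$, it has no per-page table.

**Theorem 1.** *For every integer $q\ge1$ and every $\Delta\ge1$, there is a randomized algorithm $\mathrm{ON}$ with $n\log q+O(k^2\log(n\Delta))$ bits of memory such that every $\Delta$-bounded input $Q$ satisfies*
$$\mathbb E[\mathrm{ON}(Q)]\le O\big(\Delta^{1/(q+1)}\log k\big)\cdot \mathrm{OPT}(Q)+O(n\log n).$$

Our second result shows that the exponent cannot improve until there is room for essentially $q+1$ labels per page. It already holds for the two-valued costs of the L1 example.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $q\ge1$, $\gamma\in(0,1]$, $\Delta\ge2^{q+1}$ and $\gamma n\ge10(k+q)\log n$. For every $T$ and every randomized algorithm $\mathrm{ON}$ with at most $(\log(q+1)-\gamma)\,n$ bits of memory, there is an input $Q$ of length $T$, with all samples in $\{1/\Delta,1\}$, such that*
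$$\mathbb E[\mathrm{ON}(Q)]\ge c\gamma^2\left(\Delta^{1/(q+1)}\cdot\mathrm{OPT}(Q)+\frac1q\left\lfloor\frac{T}{4k\Delta}\right\rfloor\right).$$

The last term is linear in $T$, so allowing sublinear regret does not help. Together, the theorems determine the exponent of $\Delta$ for every memory budget.

**Corollary 3.** *Fix $b\ge0$, let $q=\lfloor2^b\rfloor$, and let $n$ be large enough in terms of $b,k,\Delta$. With $bn+Ck^2\log(n\Delta)$ bits, for a suitable absolute constant $C$, the best competitive ratio achievable with $o(T)$ regret on $\Delta$-bounded inputs is*
$$\Omega_b\big(\Delta^{1/(q+1)}+\log k\big)\qquad\text{and}\qquad O\big(\Delta^{1/(q+1)}\log k\big).$$

For fixed $k$ and $b$, the bounds match up to constants:

| Bits per page | $[0,1)$ | $[1,\log3)$ | $[\log3,2)$ | $[2,\log5)$ |
|---|---|---|---|---|
| Optimal ratio | $\Theta(\Delta^{1/2})$ | $\Theta(\Delta^{1/3})$ | $\Theta(\Delta^{1/4})$ | $\Theta(\Delta^{1/5})$ |

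We also determine the memory needed in the original setting of [11], where weights can be arbitrarily small.

**Corollary 4.** *Let $2\le k\le n^{1/4}$ and $n^2\le T\le2^{\sqrt n}$. The least memory $s$ with which one can guarantee $\mathbb E[\mathrm{ON}]\le O(\log k)\cdot\mathrm{OPT}+\tilde O(\sqrt{nT})$ for all weights in $(0,1]$ satisfies*
$$\log\log T-\log\log\log(k+2)-O(1)\ \le\ s/n\ \le\ \log\log T+O(1).$$

The algorithm behind this upper bound has regret only $O(n\log n)$, so it also improves the additive term of [11]. There is no conflict with the $\Omega(\sqrt{nT})$ bandit lower bound, which concerns competitive ratio 1.

### 1.2 Our Techniques

**One scale can be relearned.** Let $R=\Delta^{1/(q+1)}$, and split the weights into $q+1$ scales, each spanning a factor of $R$. Estimating a weight within a constant factor costs about a constant, however light the page is. For a page in the top scale, this is at most about $R$ times the cost of one eviction. The algorithm can therefore forget such pages and relearn them, and the $q$ labels cover the remaining scales.

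**Bounding the cost by itself.** Relearning continues forever, so some estimates will be wrong, and we cannot condition on a global good event as in [11]. We start tests at a rate proportional to the expected miss cost, and erase each table after a fixed number of tests. Counting tests then shows that wrong or missing estimates cause only a small fraction of the total cost.

**Memory states as tournaments.** The lower bound repeatedly makes the algorithm choose which of two random pages to evict. It moves on just as sampling would reveal the answer. Each memory state thus defines $q$ tournaments on the pages. A bound on integer partitions shows that few weight assignments nearly agree with given tournaments. Hence, for a typical assignment, *every* memory state makes many mistakes, regardless of how long the algorithm has been learning.

### 1.3 Related Work

The closest work is [11]. We take from it the model, and the device of evicting and refetching the requested page to obtain samples that are independent of the rounding. We know of no earlier memory bounds for OWP-UW.

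With known costs, the memory of paging algorithms was studied by Raghavan and Snir [13] and by Achlioptas, Chrobak and Noga [1]. Our known-weight subroutine is a finite-state version of the algorithm and balanced rounding of Bansal, Buchbinder and Naor [5]. Rounding to a small number of configurations appears in [2] and, for $k$-server, in [7]. Changing but known weights are treated in [9]. We claim no new idea for this subroutine, and prove its guarantee because we need an explicit memory bound.

Memory–regret trade-offs are known for bandits [3, 12] and experts [14]. Our weight test is inverse binomial sampling, as in [8]. Balcan et al. [6] showed that sorting a tournament by score at most doubles its bipartite ranking error. We use this idea, and include a short proof with a weaker constant.

## 2 Preliminaries

The pages are $[n]$, where $n>k\ge2$, and the cache starts empty. An input $Q$ is fixed in advance. It consists of requests $p_1,\dots,p_T$ and, for each page $p$, a distribution $\mathcal D_p$ on $(0,1]$ with mean $w_p$.

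In step $t$, the algorithm sees $p_t$, performs evictions and fetches, and must finish with $p_t$ in the cache. Each eviction of $p$ costs $w_p$ and reveals an independent sample from $\mathcal D_p$. As in [11], voluntary evictions are allowed. We write $\mathrm{OPT}$ for the offline optimum that knows the weights. We may assume that it evicts only on a miss, and only one page at a time.

An algorithm has **$s$ bits of memory** if, between steps, it is in one of at most $2^s$ states, and the state determines the cache contents. Its actions in a step, and its next state, depend on:

- the current state and the request;
- the samples seen so far in that step;
- the time $t$ and a read-only random string.

The parameters $n,k,\Delta,T$ are known, and scratch space within a step is not counted. Theorem 2 holds in this generous model. The algorithm of Theorem 1 uses neither $t$ nor $T$, and needs only fresh random coins.

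Throughout, $R:=\Delta^{1/(q+1)}$ and $\ell:=\lceil\log(k+1)\rceil$.

## 3 Algorithmic Framework and Analysis Overview

**Paging with announced weights.** Let $V$ be the set of powers of two in $[1/\Delta,1]$. An *item* is a pair $x=(p,v)\in[n]\times V$, and its weight is $v_x:=v$. Distinct items occupy distinct slots, even if they name the same page. A sequence of items is therefore an ordinary weighted paging instance. Let $\mathrm{OPT}_V$ denote its optimal eviction cost from an empty cache.

**Algorithmic components.** The first component, given in Section 4, solves such instances.

**Lemma 5.** *There is a deterministic online algorithm $\mathrm{BASE}$ with $O(k^2\log(n\Delta))$ bits of memory that maintains $k$ caches $C_1,\dots,C_k$. Each has size $k$, serves every request, and fetches only the requested item. If $f_t$ is the fraction of these caches that miss the $t$-th item $x_t$, then on every sequence*
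$$\sum_t f_t\,v_{x_t}\le15\ell\cdot\mathrm{OPT}_V+3k.$$

The second component, given in Section 5, assigns a *nominal weight* $v_t$ to each request. It feeds $(p_t,v_t)$ to $\mathrm{BASE}$ and follows a random one of the $k$ caches. Its analysis centers on the true expected cost of the misses,
$$F:=\mathbb E\sum_t f_t\,w_{p_t}.$$

**Lemma 6.** *On every $\Delta$-bounded input, Algorithm 2 satisfies $\mathbb E[\mathrm{ON}]\le2F$ and*
$$F\le O(R\log k)\cdot\mathrm{OPT}+O(n\log n).$$

## 4 Algorithm for Announced Weights

### 4.1 The Fractional Algorithm

Let $\varepsilon:=\min V$. The algorithm keeps a set $S$ of active items, initially empty, and a *rent* $r_x$ for each of them. The number of caches that should hold $x$ is
$$\mu_x:=\max\{0,\ k+1-\lfloor2^{r_x/v_x}\rfloor\}\quad\text{for }x\in S,\qquad \mu_x:=0\quad\text{for }x\notin S.$$

> **Algorithm 1: fractional paging.** Upon a request for $x_t$:
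>
> 1. Add $x_t$ to $S$ and set $r_{x_t}\gets0$, so that $\mu_{x_t}=k$.
> 2. While $\sum_x\mu_x>k^2$, perform a *tick*: add $\varepsilon$ to $r_x$ for every $x\in S\setminus\{x_t\}$, then delete from $S$ all items with $\mu_x=0$.

Let $D$ be the total decrease of the variables $\mu_x$, where a unit decrease of $\mu_x$ counts as $v_x$.

**Lemma 7.** $D\le3k\ell\cdot\mathrm{OPT}_V$.

### 4.2 Rounding

Consider positions $1,\dots,k^2$, and let index $j\in[k]$ own those congruent to $j$ modulo $k$. For each $v\in V$, form a block of length $\sum_{x:v_x=v}\mu_x$. Place the blocks consecutively from position 1, heaviest first. The *quota* of $j$ for weight $v$ is the number of positions that $j$ owns in the block of $v$. The quotas for one weight differ by at most 1, and the quotas of one index sum to at most $k$.

**Definition 8** (balanced sets). Sets of items $B_1,\dots,B_k$ are *balanced* if every item $x$ lies in exactly $\mu_x$ of them, and every $B_j$ holds exactly its quota of items of each weight.

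$\mathrm{BASE}$ maintains balanced sets by the procedure in Appendix A. After these are updated, every $C_j$ that misses $x_t$ fetches it. If $C_j$ is full, it first evicts an item of $C_j\setminus B_j$. Such an item exists because $|B_j|\le k$ and $x_t\in B_j\setminus C_j$.

**Lemma 9.** *Balanced sets can be maintained so that $\sum_tf_tv_{x_t}\le5D/k+3k$.*

## 5 Learning the Weights

A **probe** evicts and refetches the requested page $p$, observes a sample $X$, and *succeeds* with probability $X$. It costs $w_p$, and its overall success probability is $w_p$.

A **test** with integer parameter $\kappa\ge1$ probes until it has seen $\kappa$ successes. If this takes $N$ probes, it returns $\hat w=\kappa/N$. The test is *accurate* if $w_p/2\le\hat w\le2w_p$.

**Lemma 10.** *A test has expected cost $\kappa$, and is inaccurate with probability at most $2e^{-\kappa/8}$.*

For $y\in(0,1]$, let $\lceil y\rceil_V$ be the smallest element of $V$ that is at least $y$. Note that $\lceil y\rceil_V\le2\max\{y,1/\Delta\}$. The algorithm keeps two tables.

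- **Table 1** is a short list of precise estimates. Recording $\hat w$ for $p$ sets $L_p\gets\lceil\hat w\rceil_V$. Unlisted pages have $L_p=0$. A reset empties the list.
- **Table 2** holds a label $\lambda_p\in\{R^{-1},\dots,R^{-q}\}$ for every page. Recording $\hat w$ for $p$ sets $\lambda_p$ to the smallest label that is at least $\min\{\hat w,1/R\}$. A reset sets all labels to $R^{-q}$.

The parameters of table $a\in\{1,2\}$ are
$$K_1=10k,\qquad K_2=10n,\qquad\kappa_a=\lceil8\ln(20K_a)\rceil,\qquad\theta_a=\frac1{120\kappa_a}.$$

> **Algorithm 2: bounded-memory OWP-UW.** Initially, reset both tables and draw $J\in[k]$ uniformly. Upon a request for $p_t$:
>
> 1. Reset each table $a$ that has recorded $K_a$ tests since its last reset. If either table is reset, restart $\mathrm{BASE}$ and empty the cache.
> 2. Set $v_t\gets\max\{L_{p_t},\lceil\lambda_{p_t}\rceil_V\}$. Feed $(p_t,v_t)$ to $\mathrm{BASE}$, and let $f_t$ be its miss fraction.
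> 3. Make the real cache equal to the set of pages named in $C_J$.
> 4. For $a=1,2$: with probability $\theta_af_t$, probe $p_t$. If this probe succeeds, run a fresh test of $p_t$ with parameter $\kappa_a$, called an *$a$-test*, and record its result in table $a$.

Samples from evictions in lines 1 and 3 are discarded. Consequently, the tables and the input to $\mathrm{BASE}$ are independent of $J$. Appendix B proves Lemma 6 and Theorem 1.

## 6 The Lower Bound

Assume the hypotheses of Theorem 2, so that $R\ge2$. All distributions are supported on $\{1/\Delta,1\}$, and hence are determined by their means.

**The weights.** There are $k-2$ *anchors* of weight 1, and one page $z$ of weight $1/\Delta$. There are also $n':=(q+1)m$ *ordinary* pages, where $m:=\lfloor(n-k+1)/(q+1)\rfloor$. Any remaining pages have weight 1 and are never requested.

An *assignment* $W$ splits the ordinary pages into levels $1,\dots,q+1$, each of size $m$. A page of level $i$ has weight $R^{-i}$. We draw $W$ uniformly, once for the entire input.

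**The requests.** There are $\lfloor T/(4k\Delta)\rfloor$ stages. Given $W$, each stage independently draws a uniform pair of ordinary pages with different levels. If the heavier page has level $i$, the stage has $T_i:=\lceil4R^i\rceil\le4.5R^i$ *rounds*. A round requests the anchors, then the two pages in order of their names, then $z$.

Each stage is padded with requests to $z$ to the common length $(k+1)T_q\le4k\Delta$. The whole input is padded in the same way to length $T$.

### 6.1 Analysis

A *tournament* on a set $U$ is a function that picks one element from each unordered pair in $U$. Fix the algorithm's random string and a stage number.

**Lemma 11.** *For every state $\sigma$ and every $i\in[q]$, there is a tournament $g_{\sigma,i}$ on the ordinary pages, not depending on $W$, with the following property. Suppose that the stage starts in state $\sigma$, that its pair $\{p,p'\}$ has $W(p)=i<W(p')$, and that $g_{\sigma,i}$ picks $p$. Then the expected cost of the stage is at least $1-1/e$.*

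Call such a pair a *mistake* of $\sigma$ on $W$ at level $i$. For a tournament $g$ on $U$ and a set $A\subseteq U$, let $I_g(A)$ count the pairs with exactly one element in $A$ for which $g$ picks that element.

**Lemma 12.** *For every tournament $g$, every $m$ and every $I\ge0$, at most $2^{11\sqrt I}$ sets $A$ of size $m$ have $I_g(A)\le I$.*

This bound does not depend on $|U|$ or $m$, which lets us locate the memory threshold exactly.

**Lemma 13.** *With probability at least $1/2$ over $W$, every state has more than $Z:=\gamma^2n^2/(484q)$ mistakes on $W$, summed over all levels.*

It follows that the algorithm pays $\Omega(\gamma^2/q)$ per stage, while the optimum pays $O(1/(qR))$. The proofs are in Appendix C.

## 7 Conclusions

We determined the exponent of $\Delta$ in the competitive ratio of OWP-UW for every fixed number of bits per page. We also found the leading term of the memory needed for the guarantee of [11].

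For growing $k$, a gap of up to $O(\log k)$ remains: we do not know whether $\log k$ must multiply $\Delta^{1/(q+1)}$ or need only be added to it. It is also open whether Theorem 1 can be achieved without voluntary evictions.

## A Analysis of the Algorithm for Announced Weights

**Proof of Lemma 7.** Consider the interval from a request for $x$ until its next request, or until the input ends. During this interval, $\mu_x$ starts at $k$ and never increases. Its weighted decrease is at most the final value of
$$\psi_x:=v_x(2^{r_x/v_x}-1),$$
where the rent is frozen when $x$ leaves $S$. Since $\psi_x$ starts at 0, it suffices to bound the total increase of these quantities over all ticks.

Just before a tick, every $x\in S$ has $2^{r_x/v_x}<k-\mu_x+2$. Also, $2^y-1\le y$ for $y\in[0,1]$. Hence the tick increases $\psi_x$ by at most $\varepsilon(k-\mu_x+2)$.

The condition $\sum_x\mu_x>k^2$ gives $|S|\ge k+1$ and $\sum_{x\in S}(k-\mu_x)<k(|S|-k)$. The total increase in the tick is therefore at most
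$$\varepsilon\big(k(|S|-k)+2(|S|-1)\big)\le3k\varepsilon(|S|-k).$$

At the end of the current step, the optimal cache contains $x_t$ and misses at least $|S|-k$ items of $S$. For each such item $x$, charge $3k\varepsilon$ to the optimum's first eviction of $x$ after it last served $x$.

An eviction is charged only within one interval of $x$, and only by ticks that raise $r_x$. After $\ell v_x/\varepsilon$ such ticks we have $\mu_x=0$, and $x$ leaves $S$. So an eviction of cost $v_x$ is charged at most $3k\ell v_x$. ∎

**Proof of Lemma 9.** Process the changes to $\mu$ in a step one unit at a time, decreases first, so that $\sum_x\mu_x\le k^2$ throughout. When $\mu_x$ decreases, remove $x$ from a set that contains it. When $\mu_x$ increases, add $x$ to a set that lacks it.

The block of $v_x$ gains or loses one position, each lighter block shifts by one position, and heavier blocks do not move. Thus, for each weight $v\le v_x$, either all quotas are met, or exactly one set $B_j$ is one item over quota and exactly one set $B_{j'}$ is one item under.

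In the latter case, $B_j$ has more items of weight $v$ than $B_{j'}$, because their quotas differ by at most 1. Move an item of weight $v$ in $B_j\setminus B_{j'}$ from $B_j$ to $B_{j'}$. Doing this for each weight restores balance, and the moved items weigh at most $\sum_{v\le v_x}v\le2v_x$.

The total weighted increase of $\mu$ is at most $D+k^2$. So the total weight removed from the sets $B_j$ is at most
$$3D+2(D+k^2)=5D+2k^2.$$

Between consecutive requests for an item, or after its last request, $C_j$ evicts it at most once. It does so only after the item has been removed from $B_j$ in the same interval. Hence the caches evict total weight at most $5D+2k^2$. Their total fetch cost, which is $k\sum_tf_tv_{x_t}$, exceeds their eviction cost by at most $k^2$. ∎

**Proof of Lemma 5.** The cost bound follows from Lemmas 7 and 9. Between steps $|S|\le k^2$, since each active item has $\mu_x\ge1$. Each $r_x/\varepsilon$ is an integer of size at most $\ell\Delta$. The sets $B_j$ and $C_j$ contain at most $2k^2$ item names in total. ∎

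## B Proofs from Section 5

**Proof of Lemma 10.** We have $\mathbb E[N]=\kappa/w_p$, so the expected cost is $\kappa$. For accuracy, view the probes as a prefix of an infinite sequence and apply Chernoff bounds.

If $\hat w>2w_p$, the first $\lfloor\kappa/(2w_p)\rfloor$ probes contain at least $\kappa$ successes, against a mean of at most $\kappa/2$. This has probability at most $e^{-\kappa/6}$.

If $\hat w<w_p/2$, the first $\lfloor2\kappa/w_p\rfloor$ probes contain at most $\kappa-1$ successes, against a mean of at least $2\kappa-1$. This has probability at most $e^{-(2\kappa-1)/8}\le e^{-\kappa/8}$. ∎

### B.1 Analysis and Proof of Lemma 6

Line 3 fetches only $p_t$, and only if $C_J$ missed. Since $J$ is independent of the run of $\mathrm{BASE}$, these fetches have expected weight at most $F$. This also bounds the cost of evictions in lines 1 and 3. By Lemma 10, line 4 costs $\sum_a\theta_a(1+\kappa_a)F\le F$ in expectation. Hence $\mathbb E[\mathrm{ON}]\le2F$.

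Call a random set $H$ of steps *predictable* if the event $t\in H$ is determined by the input and the outcomes of line 4 before step $t$. These also determine $f_t$. Write $F(H):=\mathbb E\sum_{t\in H}f_tw_{p_t}$, and let $N_a(H)$ count the $a$-tests in $H$. Given the past, step $t$ has an $a$-test with probability $\theta_af_tw_{p_t}$. Therefore
$$\mathbb E[N_a(H)]=\theta_aF(H).\tag{1}$$
In particular, the total number $N_a$ of $a$-tests has mean $\theta_aF$.

The resets of table $a$ divide time into *$a$-periods*. There are at most $1+N_a/K_a$ of them, and each contains at most $K_a$ $a$-tests. We cover all steps by five predictable sets, which may overlap.

**Case 1: a table has recorded an error.** Let $E_a$ be the set of steps preceded by an inaccurate $a$-test in the same $a$-period. Then $N_a(E_a)$ is at most $K_a$ times the number of inaccurate $a$-tests. Given the past, each $a$-test is inaccurate with probability at most $1/(10K_a)$. Thus $\mathbb E[N_a(E_a)]\le\mathbb E[N_a]/10$, and (1) gives
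$$F(E_1)\le F/10,\qquad F(E_2)\le F/10.\tag{2}$$

**Case 2: the label has not been set.** Let $H_2$ be the set of steps $t$ such that $p_t$ has had no earlier 2-test in the current 2-period. Each 2-period contributes at most $n$ to $N_2(H_2)$. Hence $\theta_2F(H_2)\le n(1+\theta_2F/K_2)$, that is,
$$F(H_2)\le n/\theta_2+F/10.\tag{3}$$

**Case 3: a heavy page is unlisted.** Call $p$ *heavy* if $w_p>1/R$. Let $H_1$ be the set of steps in which $p_t$ is heavy and is unlisted at line 2. A 1-period contributes to $N_1(H_1)$ at most the number of distinct heavy pages requested in it.

The optimum evicts all but at most $k$ of these pages during the period. Their number is therefore at most $k$ plus $R$ times the optimum's cost in the period. Summing over periods gives $\theta_1F(H_1)\le k(1+\theta_1F/K_1)+R\cdot\mathrm{OPT}$, that is,
$$F(H_1)\le(k+R\cdot\mathrm{OPT})/\theta_1+F/10.\tag{4}$$

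**Case 4: all other steps.** Let $G$ be the complement of $E_1\cup E_2\cup H_1\cup H_2$. Consider $t\in G$ and write $p=p_t$. If $p$ is heavy, then $L_p\ge w_p/2$. Otherwise, $\lambda_p\ge\min\{w_p/2,1/R\}=w_p/2$. So $w_{p_t}\le2v_t$ on $G$.

In the other direction, consider any $t\notin E_1\cup E_2$, and again write $p=p_t$. Every recorded estimate is accurate, so $L_p\le4w_p$ and $\lambda_p\le\max\{R^{-q},2Rw_p\}$. Since $R^{-q}=R/\Delta\le Rw_p$, we obtain $v_t\le4Rw_{p_t}$.

The restarts of $\mathrm{BASE}$ divide time into at most $1+N_1/K_1+N_2/K_2$ *segments*. No table is reset inside a segment, so its steps outside $E_1\cup E_2$ form a prefix, possibly empty.

We construct an offline solution for the items of this prefix. For each page that is in the optimal cache and has been requested in the segment, hold the item under which it was last requested. This solution evicts an item for one of two reasons:

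- The optimum evicts its page $p$. This costs at most $4Rw_p$.
- The page is requested with a new nominal weight. This costs at most 1, and requires a test at the page's previous request in the segment.

So $\mathrm{OPT}_V$ for the prefix is at most $4R$ times the optimum's cost in the segment, plus the number of tests in the segment. Lemma 5 holds for every sequence, so we may apply it to each prefix and sum:
$$\sum_{t\notin E_1\cup E_2}f_tv_t\le15\ell\,(4R\cdot\mathrm{OPT}+N_1+N_2)+3k\Big(1+\frac{N_1}{K_1}+\frac{N_2}{K_2}\Big).$$
Taking expectations, and using $w_{p_t}\le2v_t$ on $G$ and $6k/K_a\le1$, gives
$$F(G)\le120\ell R\cdot\mathrm{OPT}+6k+(30\ell+1)(\theta_1+\theta_2)F.$$
Since $\kappa_a\ge8\ln(200k)\ge5\ell+1$, we have $(30\ell+1)\theta_a\le1/20$. Hence
$$F(G)\le120\ell R\cdot\mathrm{OPT}+6k+F/10.\tag{5}$$

**Combining the cases.** Adding (2)–(5) yields
$$F\le\frac F2+\Big(120\ell+\frac1{\theta_1}\Big)R\cdot\mathrm{OPT}+\frac n{\theta_2}+\frac k{\theta_1}+6k.$$
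Here $F\le T$ is finite, $1/\theta_1=O(\log k)$ and $1/\theta_2=O(\log n)$. The lemma follows. ∎

### B.2 Proof of Theorem 1

Lemma 6 gives the cost bound. Table 2 has at most $q^n$ states. Table 1 has at most $10k$ entries, each of $O(\log(n\Delta))$ bits. The two test counters and $J$ take $O(\log n)$ bits, and $\mathrm{BASE}$ takes $O(k^2\log(n\Delta))$ bits. ∎

## C Proofs from Section 6

**Proof of Lemma 11.** Fix $\sigma$, $i$ and a pair. Define the *null run* by starting from $\sigma$, presenting $T_i$ rounds for this pair, and answering every eviction with the sample $1/\Delta$. The null run does not depend on $W$.

If the heavier page has level $i$, the real run agrees with the null run until it first sees a sample equal to 1. Expected cost equals the expected sum of the samples. It therefore suffices to show that this sum reaches 1 with probability at least $1-1/e$.

Suppose first that the null run evicts an anchor or makes at least $\Delta$ evictions. An anchor always returns 1, so the real samples surely sum to at least 1. Let $g_{\sigma,i}$ pick either page.

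Otherwise, the null run completes all $T_i$ rounds without evicting an anchor. Each round requests $k+1$ distinct pages, ending with $z$, so one page of the pair is evicted in every round. Let $g_{\sigma,i}$ pick a page of the pair that is evicted at least $T_i/2\ge2R^i$ times.

If this page has level $i$, each of its samples equals 1 with probability at least $R^{-i}-1/\Delta\ge R^{-i}/2$. The probability that the real run sees no 1 is then at most $(1-R^{-i}/2)^{2R^i}\le1/e$. ∎

**Proof of Lemma 12.** For $u\in U$, let $d(u)$ count the pairs in which $g$ picks $u$, and put $\varphi(u):=d(u)-m+\frac12$. Fix an ordering of $U$ by nondecreasing $\varphi$. An *inversion* of $A$ is a pair $a\in A$, $a'\notin A$ in which $a'$ precedes $a$. We first show that if $|A|=m$ and $I_g(A)\le I$, then $A$ has at most $8I$ inversions.

For $X\subseteq A$ and $Y\subseteq U\setminus A$, counting pairs gives
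$$\sum_{u\in X}d(u)\le\binom{|X|}2+|X|(m-|X|)+I,\qquad\sum_{u\in Y}d(u)\ge\binom{|Y|}2+|Y|m-I.$$
Equivalently,
$$\sum_{u\in X}\varphi(u)\le I-\frac{|X|^2}2,\qquad\sum_{u\in Y}\big(-\varphi(u)\big)\le I-\frac{|Y|^2}2.\tag{6}$$

Take $X=\{a\in A:\varphi(a)\ge0\}$. By (6), $|X|\le\sqrt{2I}$ and $\sum_{a\in X}\varphi(a)\le I$. For $a\in X$, let $Y_a=\{a'\notin A:\varphi(a')\le\varphi(a)\}$. By (6), $|Y_a|^2/2-I\le|Y_a|\varphi(a)$, and so $|Y_a|\le2\varphi(a)+\sqrt{2I}$. Summing over $X$, at most $4I$ inversions have $\varphi(a)\ge0$.

The inequalities (6) are symmetric under complementing $A$ and negating $\varphi$. Hence at most $4I$ inversions have $\varphi(a')\le0$. Every inversion has $\varphi(a')\le\varphi(a)$, so it is of at least one of these two kinds. This proves the bound $8I$.

A set of size $m$ is determined by listing, for each member, the number of non-members that precede it. The nonzero entries of this list form an integer partition of the number of inversions. We finish with the classical generating-function estimate [4]. For $M>0$ and $\beta>0$, the number of partitions of integers at most $M$ is at most
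$$e^{\beta M}\prod_{j\ge1}\frac1{1-e^{-\beta j}}=\exp\Big(\beta M+\sum_{j\ge1}\frac1{j(e^{\beta j}-1)}\Big)\le\exp\Big(\beta M+\frac{\pi^2}{6\beta}\Big).$$
Choosing $\beta=\pi/\sqrt{6M}$ gives $\exp(\pi\sqrt{2M/3})$, a bound that also holds for $M=0$. For $M=8I$, it is at most $2^{11\sqrt I}$. ∎

**Proof of Lemma 13.** Fix a state $\sigma$. We count the assignments on which it has at most $Z$ mistakes.

First choose the numbers $I_1,\dots,I_q$ of mistakes at each level, in at most $n^{2q}$ ways. Then choose the levels in order. Given levels $1,\dots,i-1$, let $g$ be the restriction of $g_{\sigma,i}$ to the remaining ordinary pages. Level $i$ must be a set $A$ of size $m$ with $I_g(A)=I_i$. By Lemma 12 and Cauchy–Schwarz, the number of assignments is at most
$$n^{2q}\,2^{11\sqrt{qZ}}=n^{2q}\,2^{\gamma n/2}.$$

The total number of assignments is the largest of at most $(n'+1)^q\le n^q$ multinomial coefficients that sum to $(q+1)^{n'}$. Since $n'\ge n-k-q$, it is at least $(q+1)^{n-k-q}/n^q$.

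There are at most $(q+1)^n2^{-\gamma n}$ states. By a union bound, the probability that some state has at most $Z$ mistakes is at most
$$2^{-\gamma n/2}\,n^{3q}\,(q+1)^{k+q}\le n^{-5(k+q)}\,n^{k+4q}\le\tfrac12.\qquad∎$$

### C.1 Proof of Theorem 2

**The algorithm's cost.** Fix the random string and a stage. Given $W$ and everything that happened before the stage, its pair is uniform over a set of at most $n^2/2$ pairs. If $W$ satisfies Lemma 13, the pair is a mistake with probability at least $2Z/n^2=\gamma^2/(242q)$, whatever the current state is. By Lemma 11, the expected cost of the stage is at least
$$\frac12\Big(1-\frac1e\Big)\frac{\gamma^2}{242q}\ge\frac{\gamma^2}{800q}.$$
The same bound holds after averaging over the random string.

**The optimal cost.** Keep the anchors permanently. In a stage with levels $i<j$, keep the heavier page in one slot and evict it at the end of the stage. Let the lighter page and $z$ share the remaining slot. This costs at most
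$$R^{-i}+2T_iR^{-j}\le R^{-i}+9R^{i-j}.$$
Since $R\ge2$, both $\sum_{i<j}R^{-i}$ and $\sum_{i<j}R^{i-j}$ are at most $2q/R$. The pair of levels is uniform among $q(q+1)/2$ choices. So the expected cost per stage is at most $40/(qR)$.

**Conclusion.** Let $c=1/32800$, so that $1/800-40c=c$. In expectation over the input as well,
$$\mathbb E\big[\mathrm{ON}-c\gamma^2R\cdot\mathrm{OPT}\big]\ge\frac{c\gamma^2}q\left\lfloor\frac T{4k\Delta}\right\rfloor.$$
Some fixed input attains at least this average. ∎

## D Proofs of the Corollaries

**Proof of Corollary 3.** Since $\log q\le b$, Theorem 1 gives the upper bound.

For the lower bound, put $\gamma=(\log(q+1)-b)/2\in(0,1/2]$. For large $n$, the memory is at most $(\log(q+1)-\gamma)n$, and $\gamma n\ge10(k+q)\log n$. If $\Delta\ge2^{q+1}$, Theorem 2 shows that any ratio at most $c\gamma^2R$ forces linear regret.

Uniformly random requests to $k+1$ pages of weight 1 force linear regret at any ratio below the harmonic number $H_k$, regardless of memory [10]. This gives the term $\log k$. It also covers the remaining case $R<2$. ∎

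**Proof of Corollary 4.** *Upper bound.* Run the algorithm of Theorem 1 with $\Delta=T$ and $q=\lceil\log T\rceil$, so that $R\le2$. Replace each sample $X$ by $\max\{X,1/T\}$.

The modified input is $T$-bounded, and each weight rises by between 0 and $1/T$. So the algorithm's true cost is at most its modified cost, while the optimum rises by at most 1. Thus
$$\mathbb E[\mathrm{ON}]\le O(\log k)\cdot\mathrm{OPT}+O(n\log n).$$
The memory is $n\log q+O(k^2\log(nT))=n\log\log T+O(n)$.

*Lower bound.* Suppose that an algorithm has ratio $\rho=O(\log k)$ and regret $\tilde O(\sqrt{nT})\le T^{3/4+o(1)}$. Set
$$\gamma=1,\qquad R=\max\{2,\rho/c\},\qquad q+1=\left\lfloor\frac{\log T}{10\log R}\right\rfloor,\qquad\Delta=R^{q+1}\le T^{1/10}.$$
For large $n$ we have $1\le q\le\sqrt n$, so the parameter conditions of Theorem 2 hold. Also, $k\le T^{1/8}$.

If $s\le(\log(q+1)-1)n$, the theorem gives regret at least $(c/q)\lfloor T^{0.775}/4\rfloor$. Since $q\le\log T$, this is a contradiction. Therefore
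$$s/n>\log(q+1)-1\ge\log\log T-\log\log\log(k+2)-O(1).\qquad∎$$
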